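\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tw}{\widetilde{\mathbf{w}}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A Short Convergence Proof for Multi-Stage Hybrid Federated Learning over D2D-Enabled Fog Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-stage hybrid federated learning ({\tt MH-FL}), local models travel to a server through a tree of clusters. A cluster may run a few rounds of device-to-device (D2D) consensus and then report through a single sampled node. Hosseinalipour \emph{et al.} bounded the optimality gap of this method in terms of the sizes, spectral radii, D2D rounds, and parameter divergences of the clusters. We give a short, self-contained proof of their theorem at full strength. We apply the consensus matrix to the vector that selects the sampled node, so that consensus becomes a zero-sum perturbation of the weights with which a parent adds up its children. One telescoping sum then removes the hierarchy, and one evaluation of a quadratic finishes the proof. No layer-by-layer expansion, error matrix, trace estimate, or Polyak--\L{}ojasiewicz inequality is needed. As a by-product, the constant $1/2$ in the error term improves to $1/8$, which we show is optimal.
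\end{abstract}

\section{Introduction}
\noindent Federated learning trains a model on data that stay on the devices that collected them~\cite{mcmahan}. Each device improves a copy of the current model, and a server averages the copies. In a large network, several layers of intermediate nodes separate the devices from the server, and an upload from every node is costly. Device-to-device (D2D) links let neighboring nodes do part of the averaging among themselves.

\subsection{Hybrid Federated Learning in Fog Networks}
Hosseinalipour \emph{et al.}~\cite{source} introduced \textit{multi-stage hybrid federated learning} ({\tt MH-FL}) for this setting. The nodes of a D2D-enabled cluster perform finitely many rounds of linear consensus~\cite{xiao}, and their parent reads only one of them. Every such cluster therefore introduces an error. The main theorem of~\cite{source} bounds the effect of these errors on the training loss, and the policies proposed there for choosing the D2D rounds are built on it. Our purpose is to simplify its proof.

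\subsection{Related Work}
The only proof of the theorem known to us is the one in~\cite[Appendix~A]{source}. It expands the server's model through all the layers, carries this expansion through a descent argument, and bounds the error of each cluster by a computation with matrices of parameters. Its descent argument is that of Friedlander and Schmidt~\cite[Lemma~2.1]{fs}, and its cluster estimate also appears in Lin \emph{et al.}~\cite[Lemma~1]{lin}. Quoting these two lemmas would shorten the text, but would leave the same computations to be checked elsewhere. Later analyses of deep hierarchies~\cite{azimi} and of server-less clustered learning~\cite{wang} concern different algorithms.

Like~\cite{source}, we regard an iteration as a gradient step with an error. This view is standard~\cite{fs,kuruzov}. We change how the error is represented and how both parts are estimated, using tools that are themselves classical. Bounding the $\ell_1$ distance between a row of a matrix power and the uniform vector through the spectrum comes from the theory of Markov chains~\cite{ds}, and was used in distributed optimization by Duchi, Agarwal, and Wainwright~\cite{duchi}. Testing a quadratic upper model at a point between the iterate and the minimizer is a device found in Nesterov~\cite{nesterov}. For the improved constant, we split a zero-sum vector into its positive and negative parts, as is done for Dobrushin's ergodicity coefficient~\cite{seneta}.

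\subsection{Summary of Contributions}
\begin{itemize}
\item We prove~\cite[Theorem~1]{source}, with the same hypotheses and the same bound, directly from the definitions (Theorem~\ref{th:main}). The whole proof is Appendix~\ref{app:main}, and it quotes no result from the works above.
\item We show that the same argument yields an error term four times smaller (Proposition~\ref{prop:sharp}).
\item We give instances that attain the refined bound at every iteration, so the new constant is optimal (Proposition~\ref{prop:tight}).
\end{itemize}

\section{System Model and Problem Formulation}
\noindent This section recalls from~\cite{source} the network (Sec.~\ref{ssec:net}), the learning task (Sec.~\ref{ssec:task}), and the algorithm (Sec.~\ref{ssec:alg}).

\subsection{Network Architecture}\label{ssec:net}
At each global iteration, the network is a rooted tree, namely the augmented graph of~\cite{source} with its virtual nodes included. The root $0$ is the server, and the leaves form the fixed set $\mathcal{N}$ of end devices. Every node that is not a leaf is a \textit{parent}, and its children form a \textit{cluster}. We write $\Phi$ for the number of parents, which is also the number of clusters. If the layers below the server have $N_1,\dots,N_{|\mathcal{L}|}$ nodes, then $\Phi=1+N_1+\dots+N_{|\mathcal{L}|-1}$.

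A cluster operates either in \textit{extensive uplink transmission} (EUT) mode, where all its nodes report to the parent, or in \textit{limited uplink transmission} (LUT) mode, where one node reports after D2D consensus. Memberships and modes may change between iterations. We denote the set of LUT clusters at iteration $k$ by $\mathcal{U}^{(k)}$.

\subsection{Machine Learning Task}\label{ssec:task}
End device $n$ has a dataset $\mathcal{D}_n$ and a differentiable loss $f_n:\mathbb{R}^M\to\mathbb{R}$. The task is to find the minimizer $\w^*$ of
\begin{equation}\label{eq:loss}
F(\w)=\frac1D\sum_{n\in\mathcal{N}}|\mathcal{D}_n|f_n(\w),\qquad D=\sum_{n\in\mathcal{N}}|\mathcal{D}_n|.
\end{equation}

\subsection{Local Aggregations and Parameter Propagation}\label{ssec:alg}
Iteration $k$ starts from the global model $\w^{(k-1)}$. With step size $\beta$, each end device computes its \textit{scaled parameter}
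\begin{equation}\label{eq:leaf}
\tw_n^{(k)}=|\mathcal{D}_n|\big(\w^{(k-1)}-\beta\nabla f_n(\w^{(k-1)})\big),\qquad n\in\mathcal{N}.
\end{equation}
The parents then act from the bottom up. The parent of an EUT cluster adds the scaled parameters of its children. An LUT cluster $C$ first runs $\theta_C^{(k)}\ge0$ rounds of consensus with a matrix $\V_C^{(k)}\in\mathbb{R}^{C\times C}$. Its parent then samples a node $s\in C$, by any rule, and multiplies that node's value by $|C|$. Thus the parent $n$ of a cluster $C$ obtains
\begin{equation}\label{eq:parent}
\tw_n^{(k)}=
\begin{cases}
\sum_{q\in C}\tw_q^{(k)}, & C \text{ in EUT mode},\\[1mm]
|C|\sum_{q\in C}\big[(\V_C^{(k)})^{\theta_C^{(k)}}\big]_{s,q}\,\tw_q^{(k)}, & C \text{ in LUT mode}.
\end{cases}
\end{equation}
Finally, the server sets $\w^{(k)}=\tw_0^{(k)}/D$.

\section{Theoretical Analysis of {\tt MH-FL}}
\noindent We state the convergence bound (Sec.~\ref{ssec:bound}) and then determine its best constant (Sec.~\ref{ssec:sharp}). The following hypotheses are those of~\cite{source}. Throughout, $\norm{\cdot}$ is the Euclidean norm, $\one$ is the all-ones vector, and $0^0=1$.

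\begin{assumption}\label{as:loss}
There are constants $0<\mu<\eta$ such that, for all $\mathbf{x},\mathbf{y}\in\mathbb{R}^M$,
\[
F(\mathbf{y})\ge F(\mathbf{x})+\nabla F(\mathbf{x})^\top(\mathbf{y}-\mathbf{x})+\frac\mu2\norm{\mathbf{y}-\mathbf{x}}^2,
\qquad
\norm{\nabla F(\mathbf{x})-\nabla F(\mathbf{y})}\le\eta\norm{\mathbf{x}-\mathbf{y}}.
\]
\end{assumption}

\begin{assumption}\label{as:cons}
For $C\in\mathcal{U}^{(k)}$, the matrix $\V_C^{(k)}$ is symmetric, satisfies $\V_C^{(k)}\one=\one$, and vanishes on pairs of distinct nodes with no D2D link. The spectral radius of $\V_C^{(k)}-\one\one^\top/|C|$ is at most $\lambda_C^{(k)}<1$.
\end{assumption}

\begin{definition}\label{def:div}
The divergence $\Upsilon_C^{(k)}$ is any number with $\norm{\tw_q^{(k)}-\tw_{q'}^{(k)}}\le\Upsilon_C^{(k)}$ for all $q,q'\in C$.
\end{definition}

\subsection{General Convergence Bound}\label{ssec:bound}
Write $\Delta^{(k)}=F(\w^{(k)})-F(\w^*)$ for the optimality gap. The following is~\cite[Theorem~1]{source} (see Appendix~\ref{app:main} for our proof).

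\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:loss} and~\ref{as:cons}, every realization of {\tt MH-FL} with $\beta=1/\eta$ satisfies, for all $k$,
\begin{equation}\label{eq:main}
\Delta^{(k)}\le\Big(1-\frac\mu\eta\Big)^k\Delta^{(0)}+\frac{\eta\Phi}{2D^2}\sum_{t=0}^{k-1}\Big(1-\frac\mu\eta\Big)^t\,\Xi^{(k-t)},
\end{equation}
where
\begin{equation}\label{eq:Xi}
\Xi^{(k)}=\sum_{C\in\mathcal{U}^{(k)}}|C|^3\big(\lambda_C^{(k)}\big)^{2\theta_C^{(k)}}\big(\Upsilon_C^{(k)}\big)^2.
\end{equation}
\end{theorem}

\begin{remark}
In~\cite{source}, $\Xi^{(k)}$ is written with nested sums over the paths that lead from the server to a parent, with an indicator that this parent's cluster is in LUT mode. Each parent, the server included, ends exactly one such path. Hence that expression equals~\eqref{eq:Xi}.
\end{remark}

\noindent\textbf{Main takeaways.} The proof rests on reading~\eqref{eq:parent} as a weighted sum. An EUT parent gives each child the weight $1$. An LUT parent gives child $q$ a weight $1+a_q$, where $\mathbf{a}$ is obtained by running consensus on one explicit zero-sum vector. Consensus shrinks that vector and keeps its sum zero, so the parent's error is a small combination of differences between its children. These differences are exactly what $\Upsilon_C^{(k)}$ controls. They already include all errors made lower in the tree, so no error has to be followed from layer to layer. Table~\ref{tab:compare} lists the steps that this removes.

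\begin{table}[ht]
\caption{The two proofs of Theorem~\ref{th:main}.}\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{|l|X|X|}
\hline
 & Proof in \cite[Appendix~A]{source} & Proof in Appendix~\ref{app:main}\\
\hline
Consensus & Forms the mean and error matrices of the parameters, rewrites the error through projection identities, bounds one row by a trace, bounds the trace spectrally, and compares the variance with pairwise distances. & Contracts one zero-sum vector and uses its entries as coefficients of pairwise differences.\\
\hline
Hierarchy & Expands the server's model in nested sums and carries them through the subsequent estimates. & Adds one equation per parent, and the intermediate nodes cancel.\\
\hline
Descent & Expands the perturbed step, cancels the cross terms, and derives and applies the Polyak--\L{}ojasiewicz inequality. & Evaluates the quadratic upper model at one test point.\\
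\hline
\end{tabularx}
\end{table}

\subsection{The Optimal Constant}\label{ssec:sharp}
Using the zero sum more carefully improves the bound (see Appendix~\ref{app:sharp}).

\begin{proposition}\label{prop:sharp}
Let $R^{(k)}=\sum_{C\in\mathcal{U}^{(k)}}|C|\sqrt{|C|-1}\,\big(\lambda_C^{(k)}\big)^{\theta_C^{(k)}}\Upsilon_C^{(k)}$. Under the hypotheses of Theorem~\ref{th:main},
\begin{equation}\label{eq:sharp}
\Delta^{(k)}\le\Big(1-\frac\mu\eta\Big)^k\Delta^{(0)}+\frac{\eta}{8D^2}\sum_{t=0}^{k-1}\Big(1-\frac\mu\eta\Big)^t\big(R^{(k-t)}\big)^2.
\end{equation}
In particular, \eqref{eq:main} holds with $\eta\Phi/(8D^2)$ in place of $\eta\Phi/(2D^2)$.
\end{proposition}

The refined bound is attained by instances in which the consensus error undoes every gradient step (see Appendix~\ref{app:tight}).

\begin{proposition}\label{prop:tight}
For all $0<\mu<\eta$ and every even $m\ge4$, there is an instance with $m$ end devices in which, for every $k\ge1$, equality holds in~\eqref{eq:sharp} and $(R^{(k)})^2=(1-1/m)\,\Phi\,\Xi^{(k)}>0$. Consequently, no absolute constant smaller than $1/8$ can replace $1/2$ in~\eqref{eq:main}.
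\end{proposition}

\section{Conclusion and Future Work}
\noindent We derived the convergence bound of {\tt MH-FL} from the contraction of one vector per cluster, a telescoping sum, and one test point for a quadratic. The same argument gave the optimal constant. Our extremal instances use a specially chosen consensus matrix on a complete graph and always sample the same node. It would be useful to determine the best bound for the sparse graphs and random sampling rules used in practice.

\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\noindent Fix $k\ge1$ and omit the superscript $(k)$ from the quantities attached to nodes and clusters. Put
\[
\w=\w^{(k-1)},\qquad \mathbf{g}=\nabla F(\w),\qquad \mathbf{z}=\w-\mathbf{g}/\eta,\qquad \tau=\mu/\eta .
\]
Part I bounds the distance from $\w^{(k)}$ to the exact gradient step $\mathbf{z}$. Part II turns this into a bound on the loss.

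\subsection{PART I: Distance to the Exact Gradient Step}
Consider an LUT cluster $C$ with $m$ nodes, parent $n$, and sampled node $s$. Let $\mathbf{e}_s\in\mathbb{R}^C$ be the coordinate vector of $s$, and set
\[
\mathbf{a}=\V_C^{\theta_C}(m\mathbf{e}_s-\one).
\]
By Assumption~\ref{as:cons}, if a vector $\mathbf{x}$ has zero sum, then so does $\V_C\mathbf{x}$, and $\norm{\V_C\mathbf{x}}=\norm{(\V_C-\one\one^\top/m)\mathbf{x}}\le\lambda_C\norm{\mathbf{x}}$. The vector $m\mathbf{e}_s-\one$ has zero sum and norm $\sqrt{m^2-m}\le m$. Therefore
\begin{equation}\label{eq:a}
\sum_{q\in C}a_q=0,\qquad \sum_{q\in C}|a_q|\le\sqrt m\,\norm{\mathbf{a}}\le m^{3/2}\lambda_C^{\theta_C}.
\end{equation}
Since $\V_C$ is symmetric and fixes $\one$, we have $a_q=m[\V_C^{\theta_C}]_{s,q}-1$. Hence~\eqref{eq:parent} reads
\begin{equation}\label{eq:balance}
\tw_n-\sum_{q\in C}\tw_q=\sum_{q\in C}a_q\tw_q=\sum_{q\in C}a_q(\tw_q-\tw_s),
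\end{equation}
and by~\eqref{eq:a} this vector has norm at most $m^{3/2}\lambda_C^{\theta_C}\Upsilon_C$. For an EUT cluster, the left side of~\eqref{eq:balance} is zero.

Now add the left sides over all $\Phi$ clusters. Each intermediate node occurs once as a parent and once as a child, so it cancels. What remains is $\tw_0-\sum_{n\in\mathcal{N}}\tw_n$, which equals $D(\w^{(k)}-\mathbf{z})$ by~\eqref{eq:loss} and~\eqref{eq:leaf}. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:dist}
D\norm{\w^{(k)}-\mathbf{z}}\le\sum_{C\in\mathcal{U}^{(k)}}|C|^{3/2}\lambda_C^{\theta_C}\Upsilon_C\le\sqrt{\Phi\,\Xi^{(k)}}.
\end{equation}

\subsection{PART II: From the Distance to the Loss}
Integrating the $\eta$-Lipschitz gradient along the segment from $\w$ to any $\mathbf{y}$, and completing the square, we get
\begin{equation}\label{eq:model}
F(\mathbf{y})\le U(\mathbf{y})\triangleq F(\w)+\mathbf{g}^\top(\mathbf{y}-\w)+\frac\eta2\norm{\mathbf{y}-\w}^2=U(\mathbf{z})+\frac\eta2\norm{\mathbf{y}-\mathbf{z}}^2.
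\end{equation}
In particular, $\mathbf{z}$ minimizes $U$. With $\mathbf{d}=\w^*-\w$, the identity $\eta\tau=\mu$ and strong convexity yield
\[
U(\mathbf{z})\le U(\w+\tau\mathbf{d})=F(\w)+\tau\Big(\mathbf{g}^\top\mathbf{d}+\frac\mu2\norm{\mathbf{d}}^2\Big)\le F(\w)-\tau\Delta^{(k-1)}.
\]
Taking $\mathbf{y}=\w^{(k)}$ in~\eqref{eq:model} and subtracting $F(\w^*)$, we obtain
\begin{equation}\label{eq:step}
\Delta^{(k)}\le(1-\tau)\Delta^{(k-1)}+\frac\eta2\norm{\w^{(k)}-\mathbf{z}}^2.
\end{equation}
By~\eqref{eq:dist}, the last term is at most $\eta\Phi\,\Xi^{(k)}/(2D^2)$. Induction on $k$ gives~\eqref{eq:main}. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\noindent Keep the notation of Appendix~\ref{app:main}, and let $A=\sum_{q\in C}|a_q|$. Using the exact norm $\sqrt{m^2-m}$ in~\eqref{eq:a} gives $A\le m\sqrt{m-1}\,\lambda_C^{\theta_C}$. Since $\mathbf{a}$ has zero sum, its positive entries add up to $A/2$ and its negative entries to $-A/2$. Thus
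\[
\sum_{q\in C}a_q\tw_q=\frac A2(\mathbf{p}-\mathbf{p}'),
\]
where $\mathbf{p}$ and $\mathbf{p}'$ are convex combinations of the $\tw_q$, $q\in C$. Their difference is a convex combination of the vectors $\tw_q-\tw_{q'}$, so $\norm{\mathbf{p}-\mathbf{p}'}\le\Upsilon_C$. Adding~\eqref{eq:balance} over the clusters as before gives $D\norm{\w^{(k)}-\mathbf{z}}\le R^{(k)}/2$, and~\eqref{eq:sharp} follows from~\eqref{eq:step} by induction. Finally, $(R^{(k)})^2\le\Phi\,\Xi^{(k)}$ by Cauchy--Schwarz. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
\noindent Let the $m$ devices form one LUT cluster directly below the server, so that $\Phi=1$. Let the D2D graph be complete, use one D2D round per iteration, and always sample the same node $s$. Fix $\lambda\in(0,1)$ and a vector $\mathbf{b}\in\{-1,1\}^m$ with zero sum, and put $\tau=\mu/\eta$.

The vectors $m\mathbf{e}_s-\one$ and $\sqrt{m-1}\,\mathbf{b}$ are distinct, have the same norm, and are orthogonal to $\one$. The reflection $\mathbf{H}$ in the hyperplane orthogonal to their difference therefore exchanges them and fixes $\one$. The matrix
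\[
\V=\lambda\mathbf{H}+(1-\lambda)\one\one^\top/m
\]
is symmetric, fixes $\one$, and acts as $\lambda\mathbf{H}$ on zero-sum vectors. Hence it satisfies Assumption~\ref{as:cons} with $\lambda_C^{(k)}=\lambda$, and the vector $\mathbf{a}$ of Appendix~\ref{app:main} is $\lambda\sqrt{m-1}\,\mathbf{b}$.

Take $M=1$, and give device $q$ one data point with loss $f_q(w)=\frac\mu2(w-b_q/\tau)^2$. Then $D=m$, $w^*=0$, and $F(w)-F(w^*)=\mu w^2/2$, so Assumption~\ref{as:loss} holds. The scaled parameters of the devices are $(1-\tau)w^{(k-1)}+b_q$, so we may take $\Upsilon_C^{(k)}=2$. This gives
\[
(R^{(k)})^2=4m^2(m-1)\lambda^2=(1-1/m)\,\Phi\,\Xi^{(k)}.
\]
By~\eqref{eq:balance}, the iteration is $w^{(k)}=(1-\tau)w^{(k-1)}+\lambda\sqrt{m-1}$. Start it at its fixed point $w^{(0)}=\lambda\sqrt{m-1}/\tau$. Then $\Delta^{(k)}=\Delta^{(0)}$ for all $k$, and
\[
\frac{\eta}{8D^2}\big(R^{(k)}\big)^2=\frac\eta2\lambda^2(m-1)=\tau\Delta^{(0)}.
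\]
The right side of~\eqref{eq:sharp} is therefore $\big[(1-\tau)^k+\tau\sum_{t=0}^{k-1}(1-\tau)^t\big]\Delta^{(0)}=\Delta^{(0)}$, and equality holds. If~\eqref{eq:main} holds for this instance with a constant $c$ in place of $1/2$, then $c\ge(1-1/m)/8$. Letting $m\to\infty$ proves the last claim. \hfill$\blacksquare$

\end{document}
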